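# Nonparametric Truncated Regression with Several Alternatives: Identification from Choices Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual picks the best of $J$ alternatives with latent values $m_j(X)-e_j$, and is sampled only if the best value is positive. The choice is recorded, but no value is. The errors are independent of the $d$ continuous regressors within each of $G$ observed groups, and their unknown distribution varies freely across groups. The groups form $C$ known strata, each with its own unknown distribution of $X$. We prove that in generic smooth models $m$ is identified, up to location and a common scale, if
$$G(\min(d,J)-1)>J+C.$$
If this inequality fails, generic analytic models are not identified from small regions of regressor values. If it holds, each stratum with at least two groups also generically reveals its participation probability, up to a constant factor, and its distribution of $X$ before truncation. Under a stronger rank condition, a two step estimator of $m$ attains the minimax rate of ordinary nonparametric regression for smoothness three or more.

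## 1 Introduction

Consider the model
$$Y=\max[0,\;m_1(X)-e_1,\ldots,m_J(X)-e_J],$$
where $X$ is a $d$ vector of regressors, and both $m=(m_1,\ldots,m_J)'$ and the distribution of $e$ are unknown. Let $D\in\{0,1,\ldots,J\}$ index the term that attains the maximum. Individuals belong to groups $Z\in\{1,\ldots,G\}$. The error distribution may depend on $Z$ in any way, but $m$ does not. We observe $(D,X,Z)$ when $Y>0$, and nothing otherwise. We never observe $Y$.

Sales records are the leading example. They show which product each buyer chose, but not what it was worth to the buyer, nor who considered buying and did not. The groups may be markets or price lists. Group specific prices, qualities and taste distributions are absorbed in $e$.

For $J=1$, Lewbel and Linton (2002) recover $m$ from differential relations among the conditional moments of $Y$, in both censored and truncated samples. They allow the error distribution to depend on some of the regressors, and they suggest that their method should carry over to other latent variable models. Their first relation is $\mathrm dr=s\,\mathrm dm$, where $r=E(Y|X)$ and $s=\Pr(Y>0|X)$. This paper shows that the vector version of that relation can identify $m$ when *neither $r$ nor $s$ is observed*. The identifying information comes from heteroskedasticity across groups.

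Our main result is the order condition in the abstract, together with its converse. It requires no alternative specific regressors and no large support. It covers the effect of $X$ on the common level of the $m_j$, which is measured against an option that nobody in the sample chose. When $d\ge J$, the smallest numbers of groups that meet the condition are as follows.

| | $J=2$ | $J=3$ | $J=4$ | $J\ge5$ |
|---|---|---|---|---|
| Distribution of $X$ varies freely ($C=G$) | impossible | 4 | 3 | 2 |
| $Z$ independent of $X$ ($C=1$) | 4 | 3 | 2 | 2 |

In the second row we also recover the distribution of $X$ in the whole population, although the sample contains only buyers.

Earlier nonparametric results use more data. Chen (2010) and Chen, Lu, Zhou and Zhou (2018) extend the identification of truncated regression, with $Y$ observed. Lee and Lewbel (2013) identify competing risks models from both the value and the index of the extremum. In multinomial choice, Matzkin (1993), Lewbel (2000) and Allen and Rehbeck (2019) use untruncated data and regressors attached to particular alternatives. Allen and Rehbeck are closest in method, since they exploit symmetry of cross derivatives. Berry and Haile (2024) allow a more general demand system and dispense with such regressors. Their main result uses at least $J$ consumer characteristics, and choice probabilities that include the outside option.

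Work on missing outside shares has used parametric demand. Zhang (2024) identifies market size in random coefficients logit models, and Bugni, Horowitz and Zhang (2026) derive identified sets. Identification through heteroskedasticity appears in Rigobon (2003) and Lewbel (2012). Peyré, Poon and Tron (2026) use the curvature of transport maps to identify a bilinear cost up to scale, which is related to our Section 3. We know of no earlier result that identifies unrestricted functions $m_j$ from truncated choice data with an unknown error distribution.

Truncation multiplies the unknown $m$ by an unknown participation probability, so the identifying equations are nonlinear. The main difficulty is to exclude every other solution, including those far from the truth.

## 2 The Regression Functions

The groups are partitioned into known strata $c=1,\ldots,C$, and $c(z)$ is the stratum of group $z$. Put $k=\min(d,J)$ and
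$$w(t)=\max(0,t_1,\ldots,t_J),\qquad W_z(t)=E[w(t-e)\,|\,Z=z].$$

ASSUMPTION A1. In each stratum, $X$ has a positive density on a bounded, connected open set $\Omega\subset\mathbb R^d$ that contains all its values, and $Z$ is independent of $X$. Every group has positive probability. Given $Z=z$, the error $e$ is independent of $X$, has a finite mean, and has a continuous positive density $f_z$ on $\mathbb R^J$. Each $W_z$ is $C^\infty$. The function $m$ is $C^\infty$ near $\bar\Omega$, and its Jacobian is nowhere zero on $\bar\Omega$.

These conditions refer to the population before truncation. If each group is its own stratum, then $C=G$ and the independence of $Z$ and $X$ within strata is vacuous.

Define $\alpha_z=\Pr[Z=z\,|\,c(Z)=c(z)]$ and the following functions:
$$
\begin{aligned}
r_z(x)&=E(Y\,|\,X=x,Z=z), &\qquad s^z_j(x)&=\Pr(D=j\,|\,X=x,Z=z),\\
\pi_c(x)&=\Pr(Y>0\,|\,X=x,\,c(Z)=c), & p^z_j(x)&=\Pr(D=j,Z=z\,|\,X=x,\,c(Z)=c(z),\,Y>0).
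\end{aligned}
$$
Here $s^z$ and $p^z$ are $J$ vectors. Only the $p^z$ are regressions that can be run on the sample.

Write $M$ and $S_z$ for the $J\times d$ Jacobians of $m$ and $s^z$, and put $H_z=\nabla^2W_z(m)$. We abbreviate $s\cdot\mathrm du=\sum_js_j\,\mathrm du_j$ and $\mathrm ds\wedge\mathrm du=\sum_j\mathrm ds_j\wedge\mathrm du_j$.

A *rival* is a model satisfying A1 that generates the same distribution of $(D,X,Z)$ given $Y>0$. Its components carry tildes.

**Theorem 1** *Let Assumption A1 hold. Then $r_z=W_z(m)$, $s^z=\nabla W_z(m)$, and*
$$\pi_{c(z)}\,p^z\cdot\mathrm dm=\alpha_z\,\mathrm dr_z.\tag{1}$$
*For any rival, the functions $u=\tilde m$ and $g_c=\log(\tilde\pi_c/\pi_c)$ satisfy*
$$\Psi_z:=\mathrm ds^z\wedge\mathrm du+\mathrm dg_{c(z)}\wedge(s^z\cdot\mathrm du)=0,\qquad z=1,\ldots,G.\tag{2}$$
*Conversely, if $\tilde m$ and $\tilde W_z$ are as in A1 and $\nabla\tilde W_z(\tilde m)=\exp(g_{c(z)})s^z$ for some bounded functions $g_c$, then they belong to a rival.*

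PROOF. Ties have probability zero, so differentiation under the expectation gives $s^z=\nabla W_z(m)$. This is the Williams–Daly–Zachary identity; see McFadden (1981). Bayes' rule gives $p^z=\alpha_zs^z/\pi_{c(z)}$, and (1) follows.

For a rival, $\tilde p^z=p^z$, so $\tilde s^z$ is a positive constant times $\exp(g_{c(z)})s^z$. Hence $\exp(g_{c(z)})s^z\cdot\mathrm du$ is closed. Its exterior derivative is $\exp(g_{c(z)})\Psi_z$, which proves (2).

For the converse, keep the $\alpha_z$, and reweight the population distribution of $(X,c(Z))$ in proportion to $\exp(-g_c)$. ∎

The next lemma shows that $W_z$ can be perturbed freely.

**Lemma 1** *Fix a compact set. If $\psi$ is $C^\infty$, is supported in that set, and has small enough $C^{J+1}$ norm, then $W_z+\psi$ arises from an error density satisfying A1.*

PROOF. Let $\mathcal L=(-1)^{J+1}\partial_1\cdots\partial_J\sum_j\partial_j$. Since $\sum_j\partial_jw=1-I(t_1<0,\ldots,t_J<0)$, the distribution $\mathcal Lw$ is the unit mass at zero. Thus $w*(f_z+\mathcal L\psi)=W_z+\psi$. The function $f_z+\mathcal L\psi$ integrates to one, and it is positive when $\psi$ is small. ∎

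We can now say what generic means. Let $\Delta$ be a nonzero polynomial in the derivatives of orders $1,\ldots,N$ of $m$ at $x$ and of the $W_z$ at $m(x)$. Write $\Delta(x)$ for its value.

Start from any model, and add polynomials of degree $N$ with small coefficients to $m$ and to the $W_z$, cutting the latter off outside a large ball. By Lemma 1 the result is a model. At each $x$, almost every choice of coefficients gives $\Delta(x)\ne0$. By Fubini's theorem, almost every choice gives $\Delta\neq0$ almost everywhere. In an analytic model, $\Delta\neq0$ at one point already implies $\Delta\ne0$ almost everywhere.

**Theorem 2** *For each $J$, $d$ and partition of the groups, there are an integer $N$ and a nonzero polynomial $\Delta$ as above with the following properties. Let Assumption A1 hold.*

*(a) Suppose that*
$$G(k-1)>J+C\tag{3}$$
*and that $\Delta\ne0$ on a dense subset of $\Omega$. Then every rival has $\tilde m=b_0+bm$ for some $b_0\in\mathbb R^J$ and some scalar $b>0$.*

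*(b) Suppose that (3) fails, that $\Delta(x_0)\ne0$, and that $m$ and the $W_z$ are real analytic near $x_0\in\Omega$ and $m(x_0)$, respectively. Then the model restricted to some ball about $x_0$ has a rival whose regression function is not of the form $b_0+bm$.*

The proof is in the Appendix. Location and scale cannot be identified, because the same change can be made in $e$.

Condition (3) has a simple reading. System (1) has $Gk$ nonredundant equations. Its unknown functions are the $J$ regressions, the $G$ surpluses $r_z$ and the $C$ participation probabilities. Theorem 2 says that one spare equation generically eliminates all rivals.

### 2.1 The Participation Probability and the Missing Population

**Theorem 3** *Let the conditions of Theorem 2(a) hold.*

*(a) Every rival satisfies $\mathrm dg_{c(z)}\wedge\mathrm dr_z=0$ for all $z$.*

*(b) Suppose stratum $c$ contains at least two groups. Then $\pi_c$ and the $s^z$ for $z\in c$ are identified up to constant factors, and the corresponding $r_z$ up to increasing affine maps. The distribution of $X$ in that stratum before truncation is point identified.*

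*(c) The constant factor in $\pi_c$ is not identified. If $c=\{z\}$, then for every smooth $\phi$ and all small $\epsilon$, some rival has $\tilde\pi_c=[1+\epsilon\phi(r_z)]\pi_c$.*

PROOF. Substitute $u=b_0+bm$ in (2). Since $s^z\cdot\mathrm dm=\mathrm dr_z$ and $\mathrm ds^z\wedge\mathrm dm=0$, we obtain (a).

The polynomial $\Delta$ is constructed so that the gradients $\nabla r_z$ are pairwise linearly independent wherever $\Delta\ne0$. With two groups in $c$, part (a) therefore gives $\nabla g_c=0$ on a dense set, so $g_c$ is constant. The claims about $s^z$ and $r_z$ follow from Theorem 1. The population density of $X$ is the truncated density divided by $\pi_c$ and normalized to integrate to one. This proves (b).

For (c), apply Lemma 1 with $\psi=\epsilon\int_0^{W_z}\phi$ near $m(\bar\Omega)$. This multiplies $s^z$ by $1+\epsilon\phi(r_z)$, and Theorem 1 supplies the rival. Taking $\phi=1$ for all groups in a stratum changes $\pi_c$ by a constant factor. ∎

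A stratum consisting of one group thus reveals how participation varies along a level surface of $r_z$. A second group has different level surfaces, and together they determine the variation in every direction.

## 3 Identification from First Derivatives

Theorem 2 uses derivatives of high order. With more groups, the Jacobian of $m$ can be found up to a scalar from the $p^z$ and their first derivatives at a single point. For $J\times d$ matrices $U$ and $V$, define the three-form
$$\Phi_z(U,V)=(s^z\cdot U\mathrm dx)\wedge(\mathrm ds^z\wedge V\mathrm dx).$$
Replacing $s^z$ by $p^z$ multiplies $\Phi_z(U,U)$ by a positive number. The equations $\Phi_z(U,U)=0$ can therefore be formed from the data, and $U=M$ solves them. They are the classical integrability conditions of demand theory; see Samuelson (1950).

We say that the *rank condition* holds at $x$ if both of the following are true.

- (R1) If $\Phi_z(U,U)=0$ for all $z$ and the first $k$ columns of $U$ are linearly independent, then $U$ is a multiple of $M$.
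- (R2) If $\Phi_z(M,V)=0$ for all $z$, then $V$ is a multiple of $M$.

**Theorem 4** *If $k\ge3$ and $G\ge3J$, the rank condition holds outside the zero set of a nonzero polynomial in $(M,s^1,H_1,\ldots,s^G,H_G)$.*

PROOF. We work over $\mathbb C$ and use $S_z=H_zM$. The exceptional set is constructible, so it suffices to show that it has positive codimension.

First let $d=3$, and fix $M$ of rank three. Suppose $V$ is not a multiple of $M$. Then $V'h$ and $M'h$ are linearly independent for some $h$, so $\mathrm ds^z\wedge V\mathrm dx\neq0$ when $H_z=hh'$. If $U$ has rank three, then $U's^z$ is arbitrary. Hence $\Phi_z(U,V)$ is a nonzero polynomial in $(s^z,H_z)$.

Each candidate counterexample to (R1) or (R2) thus imposes $G$ conditions, on disjoint sets of variables. Up to scale, the candidates have $3J-1<G$ parameters. This settles $d=3$.

In general, apply this argument to each triple among the first $k$ coordinates. A candidate $U$ or $V$ then agrees with some $\lambda M$ in its first $k$ columns, with $\lambda\ne0$ in case (R1). Let $v$ be column $j>k$ of the difference, and let $M_i$ be column $i$ of $M$. The coefficient of $\mathrm dx_1\wedge\mathrm dx_2\wedge\mathrm dx_j$ gives
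$$v'H_z[(s^z\cdot M_1)M_2-(s^z\cdot M_2)M_1]=0\quad\text{for all }z.$$
Generically these $G$ equations have rank $J$, so $v=0$. ∎

## 4 Estimation

We estimate $p=(p^1,\ldots,p^G)$ by any nonparametric regression $\hat p$, and then fit equation (1) by least squares. No derivative of $\hat p$ is used. Let $\|\cdot\|$ denote the $L^2(\Omega)$ norm.

Fix an integer $\nu\ge3$ and a number $L$. Let $\Theta$ be the set of pairs $(u,h)$, with values in $\mathbb R^J\times\mathbb R^C$, that satisfy two bounds. Their $W^{\nu,\infty}$ norms are at most $L$. The first $k$ columns of the Jacobian of $u$ have smallest singular value at least $1/L$ everywhere. Define $(\hat m,\hat h)$ as a minimizer over $\Theta$ of
$$T(u,h;\hat p)^2=\sum_z\min_{\rho\in H^1(\Omega)}\big\|\exp(h_{c(z)})\,\hat p^z\cdot\mathrm du-\mathrm d\rho\big\|^2.\tag{4}$$

ASSUMPTION A2. The set $\Omega$ is a rectangle, and $(m,\log\pi)$ satisfies the bounds defining $\Theta$ strictly.

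A minimizer exists because $\Theta$ is compact in $C^1$. To remove location and scale, including sign, put $u^\circ=(u-\bar u)/\|u-\bar u\|$, where $\bar u$ is the average of $u$ over $\Omega$. The loss is $\varrho(u,m)=\min_\pm\|u^\circ\pm m^\circ\|$.

**Theorem 5** *Let Assumptions A1 and A2 hold, and suppose one of the following.*

*(a) Condition (3) holds, $\Delta\ne0$ on $\bar\Omega$, and $\nu\ge N+1$.*

*(b) We have $k\ge3$, and the rank condition holds on $\bar\Omega$.*

*Then there are constants $K$ and $\kappa>0$, with $\kappa=1$ in case (b), such that for every $\hat p$,*
$$\varrho(\hat m,m)\le K\|\hat p-p\|^\kappa.$$
*The same bound holds for $\min_{t\in\mathbb R}\|\hat h_c-\log\pi_c-t\|$ if stratum $c$ contains two groups whose gradients $\nabla r_z$ are linearly independent throughout $\bar\Omega$.*

The order condition alone therefore gives a polynomial rate of convergence away from the zeros of $\Delta$. Under the rank condition, the rate is the best possible.

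**Theorem 6** *In case (b), let $\nu=3$, and let the densities of $X$ be bounded above and away from zero. Suppose we have $n$ independent truncated observations. Let the regression function range over a sufficiently small Hölder ball of order $\beta\ge3$ about $m$. With a suitable first step, the loss of $\hat m$ is $O_p(n^{-\beta/(2\beta+d)})$ uniformly over the ball. No estimator has a faster uniform rate, even if the error distributions are known.*

## 5 Examples

Genericity cannot be dropped from Theorem 2(a). Let $C=G$, and consider the logit model
$$W_z(t)=W^0(t-\mu_z),\qquad W^0(t)=\log\Big(1+\sum_j\exp t_j\Big).$$
Adding the same function of $x$ to every $m_j$ leaves each $p^z$ unchanged. No number of groups identifies $m$.

Latent classes remove this failure. Let $W_z(t)=n_0^{-1}\sum_{i\le n_0}W^0(t-\mu_{iz})$ with $n_0\ge\binom{N+J}{J}$, and suppose (3) holds. Let $m$ be analytic, with derivatives at some point that do not make $\Delta$ vanish identically in its other arguments. Then Theorem 2(a) applies for almost every $(\mu_{iz})$.

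To see this, let $\mathcal J(t)$ list the derivatives of $W^0$ of orders $1,\ldots,N$. The vectors $\partial_1\mathcal J(t)$ span the whole space. Otherwise the density $\mathcal LW^0$ would solve a nontrivial homogeneous linear differential equation with constant coefficients, which is impossible because its Fourier transform is nonzero near the origin. The map from $(\mu_{iz})$ to the derivatives of the $W_z$ is therefore a submersion somewhere. So $\Delta$, at the given point, is a nonzero analytic function of $(\mu_{iz})$.

The rivals excluded here are all models satisfying A1, not only mixtures of logits.

## 6 Extensions and Conclusions

For generic smooth models satisfying (3), choices made by participants determine the latent regression functions up to location and scale. Where two groups share a distribution of regressors, they also determine that distribution in the population from which the participants came.

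The truncation rule can be more general. Suppose an individual with $Y>0$ is sampled with an unknown positive probability $v_c(X)\chi_z(Y,e)$. Replace $W_z(t)$ by $E[\int_0^{w(t-e)}\chi_z(y,e)\,\mathrm dy\,|\,Z=z]$. If these functions and the $v_c$ are smooth, equation (2) still holds, with the $v_c$ absorbed in $g_c$. The proof of Theorem 2(a) uses convexity only to determine the sign of $b$, so it applies with the conclusion $b\ne0$.

Several questions remain. The proof gives no explicit form for $\Delta$ or $N$, or for $\kappa$ in Theorem 5(a). The converse in Theorem 2(b) is local and assumes analyticity. We have not determined the optimal rate when (3) holds but the rank condition fails, nor a limiting distribution. Finally, (4) is not convex, and we make no claim about its computation.

## A Appendix

We prove Theorem 2(a) first for formal power series. The idea is that a generic model and any rival must have the same first order variations. This idea is borrowed from Connelly's (2005) work on rigid frameworks. Here the variations are infinite dimensional, and we compare them by counting Taylor coefficients, in the spirit of Gromov (1986).

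### A.1 Two lemmas

Let $\mathbf t$ be indeterminates standing for all derivatives of positive order of $m$ at $x$ and of the $W_z$ at $m(x)$. Let $\mathbf y$ stand for those of $u$ and $g$. By the chain rule, the coefficients of the $\Psi_z$ and all their derivatives are elements of $\mathbb Q[\mathbf t,\mathbf y]$. Let $\mathcal I$ be the ideal they generate.

A complex zero of $\mathcal I$ is the same thing as a solution of (2) in $\mathcal R=\mathbb C[[x_1,\ldots,x_d]]$. Here $m$, $W_z$, $u$ and $g$ are formal series without constant terms, and $s^z=\nabla W_z(m)$. Call the solution *generic* if the values of $\mathbf t$ are algebraically independent over $\mathbb Q$. This places no condition on $(u,g)$.

**Lemma 2** *If $Q\in\mathbb Q[\mathbf t,\mathbf y]$ vanishes at every generic zero of $\mathcal I$, then $\Delta_0Q^l\in\mathcal I$ for some $l\ge1$ and some nonzero $\Delta_0\in\mathbb Q[\mathbf t]$. Moreover, $Q$ vanishes identically as a power series along each generic solution.*

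PROOF. Otherwise $\mathcal I$ misses the multiplicative set of all products $\Delta_0Q^l$, and so does some prime ideal $\mathfrak p\supset\mathcal I$. The fraction field of $\mathbb Q[\mathbf t,\mathbf y]/\mathfrak p$ is countable and has characteristic zero, so it embeds in $\mathbb C$. This gives a generic zero with $Q\ne0$, a contradiction.

For the last claim, substitute for each indeterminate the corresponding series. Elements of $\mathcal I$ become zero, $\Delta_0$ becomes a unit, and $\mathcal R$ has no zero divisors. ∎

Consider a column of linear differential operators with coefficients in $\mathcal R$, and assign to it an order at least as large as that of each entry. Its *symbol* at $\xi\in\mathbb C^d$ is obtained by keeping the terms of that order, evaluating their coefficients at zero, and replacing $\partial$ by $\xi$.

**Lemma 3** *Let $P$ be a matrix of such operators with $n_0$ columns. If the columns $Q_1,Q_2,\ldots$ satisfy $Q_i\mathcal R\subset P\mathcal R^{n_0}$, then at each $\xi$ their symbols span at most $n_0$ dimensions. The $Q_i$ may include the columns of $P$.*

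PROOF. Otherwise some $n_0+1$ columns, of orders $\nu_i$, and some $n_0+1$ rows give a square symbol matrix $\sigma(\xi)$ whose determinant is a nonzero homogeneous polynomial. The operator $\det\sigma(\partial)$ maps homogeneous polynomials of degree $n+\sum\nu_i$ onto those of degree $n$, because its transpose is multiplication by $\det\sigma$, which is injective.

Using the adjugate, we can therefore solve $\sigma(\partial)h=f$ for any homogeneous vector $f$ of degree $n$, with $h_i$ homogeneous of degree $n+\nu_i$. In the chosen rows, $\sum Q_ih_i$ equals $f$ plus terms of higher degree. It follows that $P\mathcal R^{n_0}$, truncated at degree $n$, has dimension at least $(n_0+1)\binom{n+d}{d}$.

If $P$ has order $\nu_0$, this truncation depends on only $n_0\binom{n+\nu_0+d}{d}$ coefficients. For large $n$ we have a contradiction. ∎

We also use the following construction, for smooth functions locally and for formal series. Let $d=k$, let $u$ have a Jacobian of rank $k$, and suppose $\tau\cdot\mathrm du=\mathrm d\theta$. Choose a constant matrix $R$ whose columns complete that Jacobian to a basis at the base point, and define $\psi$ by
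$$\psi(u(x)+Ry)=\theta(x)+\tau(x)\cdot Ry.\tag{5}$$
Differentiating in $x$ and $y$ at $y=0$ gives $\nabla\psi(u)=\tau$.

### A.2 Formal uniqueness

Write $U$ for the Jacobian of $u$.

**Proposition** *Suppose (3) holds. In any generic solution for which the first $k$ columns of $U(0)$ are linearly independent, $U(0)$ is a multiple of $M(0)$.*

PROOF. Condition (3) implies $k\ge2$ and $G\ge2$. Until Step 5 we assume $d=k$.

If $k=2$, discard the strata that consist of one group, which preserves (3). At least four groups remain. In this case, label them so that every stratum contains a group other than 1 and 2.

Put $a_z=M's^z$. By algebraic independence, $M(0)$ has rank $k$ and the $a_z(0)$ are pairwise linearly independent. If $k\ge3$, their third coordinates are nonzero.

For a $k\times G$ matrix $\eta$ with columns $\eta_z$, define
$$\Gamma\eta=\Big(\sum_zS_z\eta_z,\ \Big(\sum_{z\in c}a_z'\eta_z\Big)_{c\le C}\Big).$$
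Let $\mathcal N=\ker\Gamma(0)$. For $\xi\in\mathbb C^k$ and $q\in\mathbb C^G$, let $A(\xi)q$ be the functional $\eta\mapsto\xi'\eta q$ on $\mathcal N$. Thus $A(\xi)$ is a matrix with $G$ columns $A_z(\xi)$, each linear in $\xi$.

*Step 1: the rank of $A(\xi)$.* In this step and the next, everything is evaluated at $x=0$. A functional $\sum_z\zeta_z'\eta_z$ vanishes on $\mathcal N$ exactly when there are $v\in\mathbb C^J$ and $\gamma\in\mathbb C^C$ with
$$M'H_zv+\gamma_{c(z)}a_z=\zeta_z\quad\text{for all }z.\tag{6}$$
If $v\ne0$, the map $H\mapsto M'Hv$ takes the symmetric matrices onto $\mathbb C^k$. Then (6) consists of $Gk$ independent linear equations in the distinct entries of the $H_z$. Those entries are algebraically independent over $\mathbb Q(M,s^1,\ldots,s^G)$. Consequently, over that field,
$$v\ne0\ \text{ in (6) implies }\ \operatorname{trdeg}(v,\gamma,\zeta)\ge Gk\ge J+C+G+1.\tag{7}$$
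We may always rescale (6) so that one coordinate of a nonzero $v$ equals one.

Let $\Pi$ be the plane of the first two coordinates. Suppose (6) holds with $\zeta_z=q_z\xi$ and $0\neq\xi\in\Pi$. If $v\ne0$, normalizing $v$ and $\xi$ leaves $J+C+G$ numbers, contrary to (7). So $v=0$. Then $\gamma=0$: if $k\ge3$ because $a_z\notin\Pi$, and if $k=2$ because each stratum has two independent $a_z$. Hence $q=0$.

This proves that $\Gamma(0)$ has full row rank, and that $A(\xi)$ is injective for every nonzero $\xi\in\Pi$.

The $G\times G$ minors of $A(\xi)$ therefore have no common nonconstant factor, since such a factor would vanish somewhere on $\Pi\setminus\{0\}$. Suppose a vector $y(\xi)$ of homogeneous polynomials of degree $j$ lies in the range of $A(\xi)$ on a nonempty Zariski open set. The solution $q(\xi)$ of $A(\xi)q=y(\xi)$ is rational and homogeneous of degree $j-1$. By Cramer's rule its denominators divide all the minors, so it is a polynomial. Thus
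$$y=0\ \text{ if }j=0,\qquad y(\xi)=A(\xi)q\ \text{ with }q\text{ constant if }j=1.\tag{8}$$

*Step 2: a second rank property.* We claim that, for $\xi$ in a nonempty Zariski open set,
$$(\xi'\eta_1)v_1+(\xi'\eta_2)v_2=M\eta q\ \text{ for all }\eta\in\mathcal N\quad\Longrightarrow\quad q=0,\ v_1=v_2=0.\tag{9}$$
Take $\xi$ with $A(\xi)$ injective. It suffices to show $q=0$. Put $\mathcal E(q)=\{A(\zeta)q:\zeta\in\mathbb C^k\}$. The premise of (9) implies
$$\mathcal E(q)\subset\operatorname{span}\{A_1(\xi),A_2(\xi)\}.\tag{10}$$
Taking $\zeta=\xi$ shows that $q_z=0$ for $z>2$.

Let $k=2$, and consider (6) with $\zeta_z=0$ for $z>2$. Since $J+C+3<Gk$, (7) gives $v=0$. Our labeling then gives $\gamma=0$. So $A_1(\zeta_1)+A_2(\zeta_2)=0$ only if $\zeta_1=\zeta_2=0$. Applying (10) with $\zeta$ independent of $\xi$ yields $q=0$.

Let $k\ge3$, and put $q^0=(1,1,0,\ldots,0)'$. Consider (6) with $\zeta_z=q_z^0\zeta$, where $\zeta$ lies in the span of the first three coordinates. Since $J+C+2<Gk$, (7) gives $v=0$. Then $\zeta$ is a multiple of both $a_1$ and $a_2$, so $\zeta=0$. Thus $\dim\mathcal E(q^0)\ge3$.

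It follows that, up to scale, only finitely many nonzero $q$ supported on groups 1 and 2 have $\dim\mathcal E(q)\le2$. For each of them the dimension is exactly two by Step 1, so (10) would be an equality. This would give $A(\xi)q^0\in\mathcal E(q)$, which confines $\xi$ to a proper subspace. Removing these finitely many subspaces proves (9).

*Step 3: first variation.* A derivation $\delta$ of the field $\mathbb C$ can be given arbitrary values on an algebraically independent set. Applied to the coefficients of a power series, it commutes with differentiation and obeys the chain rule. We may therefore prescribe the nonconstant terms of $\delta m$ and of the $\delta W_z$ freely. We then have
$$\delta s^z=H_z\,\delta m+\nabla(\delta W_z)(m).$$

Over $\mathcal R$, choose a right inverse $M^+$ of $M'$ and a matrix $M^0$ whose columns are a basis of $\ker M'$. Define the operator
$$P_{m,s}(v,\gamma,\theta,\phi)=\big(M^+(S_z'v+\nabla\theta_z)+M^0\phi_z+\gamma_{c(z)}s^z\big)_{z\le G}.$$
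It has $n_0=J+C+G(J-k+1)$ scalar arguments. Give the columns for $\theta$ order one and the others order zero.

By (5), every element of its image has the form $(\delta s^z+\gamma_{c(z)}s^z)_z$ for some derivation $\delta$. Here we take $\delta m=v-v(0)$, noting that $S_z'v(0)$ is a gradient and can be absorbed in $\nabla\theta_z$.

Now put $\tilde s^z=\exp(g_{c(z)})s^z$, with Jacobian $\tilde S_z$. The form $\tilde s^z\cdot\mathrm du$ is closed by (2). Applying $\delta$ and subtracting $\mathrm d(\tilde s^z\cdot\delta u)$ shows that $U'\delta\tilde s^z-\tilde S_z'\delta u$ is a gradient. Also
$$\delta s^z=\exp(-g_{c(z)})\,\delta\tilde s^z-(\delta g_{c(z)})s^z.$$
Hence the image of $P_{m,s}$ lies in the image of $\tilde P$, the operator obtained by multiplying block $z$ of $P_{u,\tilde s}$ by $\exp(-g_{c(z)})$. This operator also has $n_0$ columns. By Lemma 3, the symbols of $P_{m,s}$ and $\tilde P$ together span at most $n_0$ dimensions.

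At $x=0$, the annihilator of the symbols of $P_{m,s}$ is
$$\{(M\eta_z)_z:\ \eta\in\mathcal N,\ \xi'\eta=0\}.$$
Indeed, the columns for $\phi$ force the form $M\eta_z$, those for $\theta$ force $\xi'\eta=0$, and the rest force $\Gamma\eta=0$. When $A(\xi)$ is injective, this annihilator has dimension $Gk-J-C-G=GJ-n_0$. So the symbols of $P_{m,s}$ already span $n_0$ dimensions, and their span contains the symbols of $\tilde P$.

In particular, the functionals $\eta\mapsto(U^0)'M\eta_z$ and $\eta\mapsto\xi'(U^+)'M\eta_z$ vanish on $\{\eta\in\mathcal N:\xi'\eta=0\}$. They therefore lie in the range of $A(\xi)$. By (8), there is a constant matrix $\Lambda_0$ with
$$(U^0)'M\eta=0,\qquad (U^+)'M\eta=\eta\Lambda_0\qquad\text{for all }\eta\in\mathcal N.$$
Together these say $M\eta=U\eta\Lambda_0$. If $\Lambda_0q=0$, then $\eta q=0$ on $\mathcal N$, so $q=0$ by Step 1. With $\Lambda=\Lambda_0^{-1}$, we have at $x=0$
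$$U\eta=M\eta\Lambda\quad\text{for all }\eta\in\ker\Gamma.\tag{11}$$

Relation (11) also holds over $\mathcal R$, with $\Lambda$ a matrix of series. To see this, use Cramer's rule to choose a basis of $\ker\Gamma$ whose entries are polynomials in $\mathbf t$. Stack the vectors $M\eta_z$ over this basis, one stack for each $z$. The $G$ stacks are linearly independent at zero. Relation (11) says that all $(G+1)$-minors vanish when any stack of the $U\eta_z$ is appended.

Each such minor, multiplied by any $k\times k$ minor of $U$, vanishes at every generic zero of $\mathcal I$. By Lemma 2 it vanishes as a series. Some $k\times k$ minor of $U$ is a unit, as is some $G\times G$ minor of the stacks. The claim follows.

*Step 4: second variation.* Let $\lambda$ be the first column of $\Lambda$. Since $\Gamma$ is onto, (11) gives $B\in\mathcal R^{J\times J}$ and $y_c\in\mathcal R^J$ such that
$$U\eta_1-M\eta\lambda=B\sum_zS_z\eta_z+\sum_zy_{c(z)}\,a_z'\eta_z\quad\text{for all }\eta.\tag{12}$$
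Take arbitrary series $\theta$ and $\phi$, and put $\sigma=M^+\nabla\theta+M^0\phi$. By (5), there is a derivation with $\delta m=0$, with $\delta s^2=\sigma$, and with $\delta s^z=0$ for $z\ne2$. Apply it to the coefficients in (12), and then restrict to $\eta\in\ker\Gamma$. The terms containing $\delta B$ and $\delta y_c$ disappear, leaving
$$\frac{\partial(\delta u)}{\partial x'}\eta_1-M\eta\,\delta\lambda=B\frac{\partial\sigma}{\partial x'}\eta_2+y_{c(2)}(\nabla\theta)'\eta_2.$$
Stack these equations over a basis of $\ker\Gamma$.

The left side is an operator applied to the $J+G$ series $(\delta u,\delta\lambda)$. Its symbols span the maps $\eta\mapsto(\xi'\eta_1)v_1-M\eta q$. For $\xi$ as in (9), this span has dimension $J+G$.

On the right side, give $\theta$ order two and $\phi$ order one. The symbols span the maps $\eta\mapsto(\xi'\eta_2)B(0)\sigma_0$, where $M(0)'\sigma_0$ is a multiple of $\xi$. By Lemma 3 these lie in the previous span, so (9) forces $B(0)\sigma_0=0$. As $\xi$ varies, the vectors $\sigma_0$ span $\mathbb C^J$. Hence $B(0)=0$.

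At $x=0$, (12) now reads
$$U-\lambda_1M=y_{c(1)}a_1',\qquad-\lambda_zM=y_{c(z)}a_z'\quad(z\ne1).$$
Since $M$ has rank at least two, $y_{c(z)}=0$ for $z\ne1$. If $k=2$, group 1 shares its stratum with another group, and so $U=\lambda_1M$.

If $k\ge3$, interchange groups 1 and 2 to get $U-\lambda^*M=y^*a_2'$. Then $(\lambda^*-\lambda_1)M$ has rank at most two, so $\lambda^*=\lambda_1$. Since $a_1$ and $a_2$ are independent, again $U=\lambda_1M$.

*Step 5: the case $d>k$.* Setting $x_j=0$ for $j>k$ gives a generic solution in $k$ variables. So the first $k$ columns of $V=U(0)-\lambda M(0)$ vanish for some scalar $\lambda\ne0$. Let $a_z$ and $S_z$ continue to refer to the first $k$ coordinates.

The components $(i,j)$ of (2) with $i,j\le k$ show that the gradient of $g_c$ in those coordinates is $\tau_ca_z$ for $z\in c$. Here $\tau_c=0$ unless $c$ consists of one group. The components with $i\le k<j$ then give
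$$S_z'V_j+(\tau_c\,s^z\cdot U_j-\lambda\,\partial_jg_c)\,a_z=0,$$
where $V_j$ and $U_j$ denote columns. The coefficient of $a_z$ depends only on the stratum. Since $\Gamma(0)$ has full row rank, $V_j=0$. ∎

### A.3 Proof of Theorem 2

*Part (a).* Let $\mu$ range over the $k\times k$ minors of the first $k$ columns of $U$. Let $Q$ range over the $2\times2$ minors of $(\operatorname{vec}U,\operatorname{vec}M)$. By the Proposition and Lemma 2, there are $l$ and a nonzero $\Delta_0\in\mathbb Q[\mathbf t]$ such that
$$\Delta_0(\mu Q)^l\in\mathcal I\quad\text{for all }\mu,Q.\tag{13}$$
These are finitely many polynomial identities. Choose $N\ge2$ so that they involve only derivatives of order at most $N$, and only derivatives of the $\Psi_z$ of order less than $N$.

Let $\bar M$ consist of the first $k$ columns of $M$. Obtain $\Delta$ by multiplying $\Delta_0$ by nonzero polynomials whose nonvanishing ensures three things:

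- each $\bar M'H_z\bar M$ is nonsingular;
- the vectors $\bar M's^z$ are pairwise linearly independent;
- the vectors $(\bar M'H_z\bar M)^{-1}\bar M's^z$ for $z=1,2$ are linearly independent.

Take a rival and a point where $\Delta\ne0$. Suppose $U\zeta=0$ for some $\zeta$ supported on the first $k$ coordinates. Since $\tilde s^z$ is a function of $u$, its derivative in direction $\zeta$ vanishes. So $S_z\zeta$ is a multiple of $s^z$ for every $z$, and the third property gives $\zeta=0$. Thus some $\mu$ is nonzero, and (2) and (13) give $U=\lambda M$.

The function $\lambda=\operatorname{tr}(U'M)/\operatorname{tr}(M'M)$ is smooth on $\Omega$, and $\mathrm du=\lambda\,\mathrm dm$ holds everywhere by continuity. Hence $\mathrm d\lambda\wedge\mathrm dm_j=0$ for all $j$. Since $M$ has rank at least two on a dense set, $\lambda$ is a constant $b$, and $b\ne0$.

For the sign, work at a point where $\Delta\ne0$. Choose $\zeta\ne0$ supported on the first $k$ coordinates with $s^1\cdot M\zeta=0$. Convexity of $\tilde W_1$ gives $(U\zeta)'\tilde S_1\zeta\ge0$. The left side is a positive multiple of $b\,\zeta'M'H_1M\zeta$. The quadratic form is positive, by convexity of $W_1$ and the first property. So $b>0$.

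*Part (b).* First let $d=k$ and $x_0=0$. For $k\ge2$, consider the linear map
$$(v,\gamma)\mapsto\big(\partial_is^z\cdot v-\gamma_{c(z)}\partial_ir_z\big)_{z\le G,\ i<k}.\tag{14}$$
We claim it is generically onto. Its cokernel consists of the $\eta\in\ker\Gamma$ whose last row is zero.

Fix $M$ of rank $k$, and fix the $s^z$ with all $\partial_1r_z\ne0$. The $C$ stratum equations leave a space of such $\eta$ of dimension $G(k-1)-C\le J$. Each nonzero $\eta$ in it imposes $J$ independent conditions $\sum_zH_zM\eta_z=0$ on the $H_z$. Up to scale, $\eta$ has at most $J-1$ parameters. So some maximal minor of (14) is a nonzero polynomial.

Let $\Delta$ be that minor times $\det(M'M)$. For $k=1$, let $\Delta=\det(M'M)$.

We solve (2) one dimension at a time, as in Janet's (1926) construction of isometric embeddings. On the $x_1$ axis put $u=m+\epsilon(x_1^2,0,\ldots,0)'$ and $g=0$. Suppose we have a solution in the first $l-1$ coordinates that is analytic in those coordinates and $\epsilon$, and equals $(m,0)$ at $\epsilon=0$.

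The components $(i,l)$ of (2) with $i<l$ have the form $\mathsf A\,\partial_l(u-m,g)=\mathsf b$. Here $\mathsf A$ and $\mathsf b$ are analytic in $x$ and in the derivatives of $(u,g)$ along the first $l-1$ coordinates. At $(m,0)$ we have $\mathsf b=0$, and $\mathsf A$ is onto near the origin because (14) is. The Cauchy–Kovalevskaya theorem, with $\epsilon$ as an extra variable, gives a local analytic solution of
$$\partial_l(u-m,g)=\mathsf A'(\mathsf A\mathsf A')^{-1}\mathsf b$$
with the given initial values. By uniqueness, it equals $(m,0)$ at $\epsilon=0$.

The closed form $\exp(g_{c(z)})\Psi_z$ now has no component involving $\mathrm dx_l$. Its other coefficients therefore do not depend on $x_l$. They vanish at $x_l=0$, so (2) holds in $l$ variables. Continue to $l=k$.

Put $\tau_z=\exp(g_{c(z)})s^z-\nabla W_z(u)$. The form $\tau_z\cdot\mathrm du$ is closed. Construction (5), with $\theta(0)=0$, gives $\psi_z$ on a fixed neighborhood of $m(0)$ with $\nabla\psi_z(u)=\tau_z$. These functions and all their derivatives tend to zero with $\epsilon$. Cut them off, and apply Lemma 1 and Theorem 1. For small $\epsilon$, we obtain a rival on a smaller ball with regression function $u$.

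If $u=b_0+bm$, then differentiating along the $x_1$ axis at zero gives $b=1$. This is impossible when $\epsilon\ne0$.

If $d>k=J$, define $\Delta$ from the first $k$ coordinates, and carry out the construction on the slice where the others are fixed. There $m$ is locally invertible, so $u$ and $g$ are functions of $m$. The same functions of $m(x)$ give a rival on a full neighborhood of $x_0$. ∎

### A.4 Proofs of Theorems 5 and 6

Let $\|\cdot\|_{-j}$ be the norm of $H^{-j}(\Omega)$. Multiplication by a function in $W^{j,\infty}$ is bounded on this space. We use Nečas' inequality: on a bounded connected Lipschitz domain, for each integer $j\ge0$,
$$\min_{t\in\mathbb R}\|f-t\|_{-j}\le K\|\nabla f\|_{-j-1}.\tag{15}$$
See Nečas (1966) and Amrouche and Girault (1994, Section 2). Below, $K$ may change from line to line.

PROOF OF THEOREM 5. Put $\epsilon=\|\hat p-p\|$. Both losses are bounded on $\Theta$, so we may assume that $\epsilon$ is small.

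On $\Theta$ we have $|T(\cdot\,;\hat p)-T(\cdot\,;p)|\le K\epsilon$, and (1) gives $T(m,\log\pi;p)=0$. Hence $T(\hat m,\hat h;p)\le K\epsilon$. Set $u=\hat m$ and $g=\hat h-\log\pi$. The exterior derivative of the residual in (4), evaluated at $p$, is $\alpha_z\exp(g_{c(z)})\Psi_z$. Therefore
$$\|\Psi_z\|_{-1}\le K\epsilon.\tag{16}$$
Write $U=\lambda M+V$, with $V$ pointwise orthogonal to $M$. We first show that $\|V\|_{-1}\le K\epsilon^\kappa$.

In case (a), the derivatives of $\Psi_z$ of order less than $N$ are uniformly Lipschitz. Average any of them against a smooth bump of width $t$, supported in $\Omega$ within distance $Kt$ of a given point. By (16), its value at that point is at most $K(t+t^{-N-d/2}\epsilon)$ in absolute value. Choose $t=\epsilon^{1/(N+1+d/2)}$.

In (13), $|\Delta_0|$ and $\sum\mu^2$ are bounded away from zero, and $\sum Q^2=|M|^2|V|^2$. Thus $|V|^l\le Kt$ everywhere, which gives the claim.

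In case (b), let $\Phi$ stack the forms $\Phi_z(U,U)=\Phi_z(U,V)$. The values of $(M,s^z,H_z,U)$ allowed by $x\in\bar\Omega$ and the bounds defining $\Theta$ form a compact set. Near each of its points we can write $V=\mathsf B\Phi$, with $\mathsf B$ a smooth function of these arguments:

- If $V=0$ at the point, then $U$ is a nonzero multiple of $M$. By (R2), the map $V\mapsto(\Phi_z(U,V))_z$ is injective on the orthogonal complement of $M$, there and nearby. Take its left inverse.
- If $V\ne0$, then $\Phi\ne0$ by (R1). Take $\mathsf B=V\Phi'/|\Phi|^2$, treating $V$ and $\Phi$ as vectors.

A partition of unity gives one smooth $\mathsf B$ on a neighborhood of the compact set. As a function of $x$, it is Lipschitz uniformly over $\Theta$. Since $\Phi_z(U,U)=(s^z\cdot\mathrm du)\wedge\Psi_z$, (16) gives $\|V\|_{-1}\le K\epsilon$.

In either case, differentiating $\mathrm du=\lambda\,\mathrm dm+V\mathrm dx$ gives
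$$\mathrm d\lambda\wedge\mathrm dm_j=-\mathrm d(V\mathrm dx)_j\quad\text{for all }j.$$
Since $M$ has rank at least two, these equations can be solved for $\nabla\lambda$ with coefficients in $W^{2,\infty}$. Hence $\|\nabla\lambda\|_{-2}\le K\epsilon^\kappa$. By (15), $\|\lambda-b\|_{-1}\le K\epsilon^\kappa$ for some constant $b$, and so $\|U-bM\|_{-1}\le K\epsilon^\kappa$. Applying (15) again gives $b_0$ such that $v=u-b_0-bm$ satisfies $\|v\|\le K\epsilon^\kappa$.

By compactness, $\|u-\bar u\|$ is bounded away from zero on $\Theta$. So $|b|$ is bounded away from zero, and the bound on $\varrho$ follows.

Finally,
$$b\,\mathrm dg_{c(z)}\wedge\mathrm dr_z=\Psi_z-\mathrm ds^z\wedge\mathrm dv-\mathrm dg_{c(z)}\wedge(s^z\cdot\mathrm dv).$$
The right side has $H^{-1}$ norm at most $K\epsilon^\kappa$. Two groups with independent gradients give $\|\nabla g_c\|_{-1}\le K\epsilon^\kappa$, and (15) completes the proof. ∎

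PROOF OF THEOREM 6. The proof of case (b) uses only three bounded derivatives of the regression function. The function $\mathsf B$ is defined on a neighborhood of the compact set, so the constant $K$ is uniform over a small Hölder ball.

Over that ball, $p$ has bounded Hölder norm of order $\beta$. The responses are bounded, and the truncated design densities are bounded above and away from zero. Tensor product spline regression therefore gives $\|\hat p-p\|=O_p(n^{-\beta/(2\beta+d)})$ uniformly; see Huang (1998). This proves the upper bound.

For the lower bound we use the standard construction of Stone (1982). Put $t=n^{-1/(2\beta+d)}$, and fix a small ball $\Omega_1\subset\Omega$. Outside $\Omega_1$, place of order $t^{-d}$ disjoint smooth bumps of width $t$ and height $\epsilon_0t^\beta$. Add subsets of them to $m_1$. For small $\epsilon_0$, the Varshamov–Gilbert bound gives at least $\exp(t^{-d}/K)$ members of the Hölder ball whose pairwise $L^2$ distances lie between $\epsilon_0t^\beta/K$ and $K\epsilon_0t^\beta$.

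For two members $m^*$ and $m^{**}$, there are $b_0$ and $b$ with $\|m^*-b_0-bm^{**}\|\le K\varrho(m^*,m^{**})$. Both equal the nonconstant function $m$ on $\Omega_1$, so $|b_0|+|b-1|\le K\varrho(m^*,m^{**})$. Hence $\varrho(m^*,m^{**})\ge\|m^*-m^{**}\|/K$.

With the error distributions held fixed, the $s_j^z$ are bounded away from zero and Lipschitz in $m$. The Kullback–Leibler divergence between the distributions of two truncated samples is therefore at most $Kn\epsilon_0^2t^{2\beta}=K\epsilon_0^2t^{-d}$. For small $\epsilon_0$, Fano's inequality shows that every estimator has loss of order at least $t^\beta$, with probability bounded away from zero, at some member. ∎
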